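# Families Closed Under Wasserstein Barycenters: Classification, New Examples, and Representational Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which finite-dimensional families of probability measures contain the 2-Wasserstein barycenters of their own members. The standard examples are built from compatible families, on which linearized optimal transport is exact, and elliptical families, whose optimal maps are affine. For positive real-analytic densities we solve the problem in the plane. The answer involves a new class, the *twisted elliptical families*, which are not compatible and can have nonlinear optimal maps, yet have closed-form Wasserstein distances. In dimension three and higher we prove rigidity: a closed family is elliptical as soon as the Jacobians of its optimal maps span the symmetric matrices at a single point. In every dimension $d\ge2$, a closed family invariant under orthogonal transformations is elliptical or radial. Consequently, the Gaussian family has no closed finite-dimensional extension among such densities, and closed planar families have a worst-case approximation error bounded below independently of their number of parameters.

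## 1 Introduction

Many methods for measure-valued data work inside a parametric model and rely on optimal transport staying inside that model. Examples include covariance estimation by barycentric coding [21, 22] and variational inference [9, 11]. The basic operation is *synthesis*. Given a compact set $I$ of reference measures and weights $\lambda\in\mathcal P(I)$, one forms the barycenter
$$\mu_\lambda\triangleq\operatorname*{arg\,min}_{\nu}\int_I W_2^2(\nu,\mu)\,d\lambda(\mu).\tag{1}$$

Werenski, Mallery, Aeron and Murphy [22] compare the resulting barycentric coding model ($W_2$BCM) with its linearization (LBCM), in which one averages optimal maps from a base measure. Two of their results single out special families. For compatible references the two models coincide. For Gaussian references, synthesis never leaves the Gaussian family. The latter property makes computation easy, but they observe that it severely limits representational capacity. We determine to what extent richer families can share it.

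Let $\mathcal P_{an}(\mathbb R^d)$ be the set of probability measures with finite second moment and an everywhere positive real-analytic density.

**Definition 1.** A *parametric family* is a set $\mathcal F\subset\mathcal P_{an}(\mathbb R^d)$ which, in the $W_2$ topology, is a finite-dimensional topological manifold without boundary. It is *closed* (under barycenters) if $\mu_\lambda\in\mathcal F$ for every compact $I\subset\mathcal F$ and every $\lambda\in\mathcal P(I)$.

We assume no differentiability in the parameter and no special form for the densities or the maps.

### 1.1 Summary of Contributions

1. Proposition 3 constructs the twisted elliptical families on $\mathbb R^2$. They depend on arbitrary functions of one variable and include non-Gaussian closed families with Gaussian marginals.
2. Theorem 1 shows that every closed parametric family on $\mathbb R^2$ is compatible or lies in a twisted elliptical family.
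3. Theorem 2 shows that for $d\ge3$, a nondegeneracy condition at one point forces a closed family to be elliptical. Theorem 3 classifies the orthogonally invariant closed families without that condition.
4. Section 6 derives two limits on representational capacity.

The appendices contain the proofs.

## 2 Background

Throughout, $d\ge2$. We write $\mathbb S^d$ for the real symmetric matrices, $Dw$ for the Jacobian of a vector field, and $\operatorname{curl}w\triangleq Dw-Dw^T$. The subscript $\mathbb C$ denotes complexification, and $a^*$ is the conjugate transpose.

We use the following known facts for $\mu,\nu\in\mathcal P_{an}(\mathbb R^d)$.

- The optimal map $T_\mu^\nu$ is the unique gradient of a convex function that pushes $\mu$ to $\nu$ [5].
- It is a smooth diffeomorphism of $\mathbb R^d$ [6]. It is therefore analytic, since smooth solutions of analytic elliptic equations are analytic [15].
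- The map $\nu\mapsto T_\mu^\nu\in L^2(\mu)$ is continuous [20, Corollary 5.23], and its inverse is 1-Lipschitz.
- For compact $I\subset\mathcal P_{an}(\mathbb R^d)$, the barycenter (1) exists and is unique [12].

**Definition 2.** A set of measures is *compatible* if $T_\nu^{\eta}\circ T_\mu^\nu=T_\mu^{\eta}$ for any three of its members. The *elliptical family* of a rotation-invariant measure $\eta$ is $\mathcal E(\eta)\triangleq\{(Ax+b)\#\eta: A\succ0,\ b\in\mathbb R^d\}$.

### 2.1 Related Work

Closure of the Gaussians under geodesics and barycenters goes back to [14] and [1]. Elliptical families are treated in [3, 7], and the curvature of the Gaussian family is computed in [19]. Barycenters of compatible measures are described in [4, 17, 22]. The closest recent work is by Aldrigo [2], who studies closure within location-scatter families, where the generating maps are affine by assumption. Such families need not be closed, but they are when the generator is radially symmetric.

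These results concern families of a prescribed form. To our knowledge, neither a classification without such a prescription nor the twisted families have appeared before.

Geometrically, a closed family is a totally geodesic submanifold of Wasserstein space. Flat subsets of this space are studied in [10]. The quantity $QB_uv$ used below is the one in the curvature formula of Otto [16] and Lott [13]. Our resolvent argument resembles the Stieltjes representation used for composite media [8]. The description of ellipses by vectors in $\mathbb C^2$, together with phase alignment, comes from polarization optics [18].

## 3 Properties of Closed Families

Fix a closed parametric family $\mathcal F$ and a base measure $\mu=\rho\,dx\in\mathcal F$. Let $H$ be the closure of $\{\nabla g:g\in C_c^\infty\}$ in $L^2(\mu;\mathbb R^d)$. Let $P$ be the orthogonal projection onto $H$, and let $Q\triangleq I-P$. Define
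$$E\triangleq\operatorname{span}\{T_\mu^\nu-\mathrm{Id}:\nu\in\mathcal F\},\qquad V_0\triangleq\{x\mapsto\alpha x+b:\alpha\in\mathbb R,\ b\in\mathbb R^d\},\qquad V\triangleq E+V_0 .$$
We write $E(\nu)$, $V(\nu)$ and so on when the base measure is $\nu$. For $u\in V$, the symbol $B_u$ denotes both the matrix field $Du$ and multiplication by it.

**Proposition 1.**

(a) *The set $\{T_\mu^\nu-\mathrm{Id}:\nu\in\mathcal F\}$ is open in $E$, and $\dim E=\dim\mathcal F$. Every $u\in V$ is an analytic gradient with $B_u$ bounded, and every $T_\mu^\nu$ is bi-Lipschitz.*

(b) *If $T_\mu^\nu=\mathrm{Id}+u$, then $V(\nu)\circ T_\mu^\nu=(I-G_u)V$, where $G_u\triangleq(I+QB_uQ)^{-1}QB_u$.*

(c) *For all $u\in V$ and $k\ge1$, we have $PB_u(QB_u)^kV\subset V$.*

By (a), a closed family is locally an LBCM based at each of its members. The effect of changing the base measure is recorded by
$$K_u\triangleq\operatorname{span}\{(QB_u)^kv:k\ge1,\ v\in V\},\qquad K\triangleq\sum_{u\in V}K_u .$$

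**Proposition 2.** *The space $K$ is finite-dimensional and consists of analytic fields. It is zero if and only if the matrices $B_u(x)$, $u\in V$, commute at each $x$. In that case $\mathcal F$ is compatible.*

## 4 Synthesis and Analysis in Twisted Elliptical Families

A planar elliptical measure is spread over nested ellipses of a common shape. The following construction lets the shape vary from one ellipse to the next.

**Definition 3.** A *twist* is a smooth map $U:(0,\infty)\to\mathrm U(2)$ with $U'=iSU$, where each $S(r)$ is real and symmetric. For $a\in\mathbb C^2$, set
$$X_a(r,\theta)\triangleq r\operatorname{Re}\big(e^{i\theta}U(r)a\big),\qquad J_a\triangleq r^{-1}\det(\partial_rX_a,\partial_\theta X_a).$$
Call $a$ *admissible* if $\inf_{r,\theta}J_a>0$. Let $R>0$ be a random variable with a positive density and finite second moment, and let $\Theta$ be an independent uniform angle. The associated *twisted elliptical family* consists of the laws $\mu_{a,b}$ of $b+X_a(R,\Theta)$, for admissible $a$ and $b\in\mathbb R^2$.

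The measure $\mu_{a,b}$ is unchanged when $a$ is multiplied by a unit complex number. Constant twists give the elliptical families.

**Proposition 3.** *Let $a,a'$ be admissible. Then $a^*a'\neq0$. If the phase of $a'$ is chosen so that $a^*a'>0$, the optimal map from $\mu_{a,b}$ to $\mu_{a',b'}$ sends $b+X_a(r,\theta)$ to $b'+X_{a'}(r,\theta)$. Hence*
$$W_2^2(\mu_{a,b},\mu_{a',b'})=|b-b'|^2+\tfrac12\mathbb E[R^2]\big(|a|^2+|a'|^2-2|a^*a'|\big).\tag{2}$$
*The family contains its barycenters. The barycenter of a compact set of references $\mu_{a_i,b_i}$ is $\mu_{a,b}$, where $a$ is an admissible solution of*
$$a=\int\frac{a_i^*a}{|a_i^*a|}\,a_i\,d\lambda(i),\qquad b=\int b_i\,d\lambda(i).\tag{3}$$

Thus synthesis is a fixed-point problem in $\mathbb C^2$. The analysis problem, in which $\lambda$ is recovered from $(a,b)$, is linear in $\lambda$.

**Proposition 4.** *Let $(R,\Theta)$ be the polar coordinates of a standard Gaussian vector, and let $U=\operatorname{diag}(1,e^{i\phi})$ with $\phi(r)=\frac12e^{-r^2}$. The resulting family is a closed five-dimensional parametric family. It contains the laws of*
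$$\big(\alpha R\cos\Theta,\ \beta R\sin(\Theta+\gamma+\phi(R))\big),\qquad\alpha,\beta>0,\quad|\gamma|\le\tfrac12 .$$
*It is neither compatible nor contained in an elliptical family.*

Both coordinate marginals in this example are Gaussian.

## 5 Classification of Closed Families

### 5.1 Closed Families in the Plane

**Theorem 1.** *Every closed parametric family on $\mathbb R^2$ is compatible or is contained in a twisted elliptical family. In the second case it has at most five parameters.*

In the compatible case the LBCM and the $W_2$BCM agree [22, Proposition 2]. So linearization is exact on every closed planar family with more than five parameters.

The proof views the orthogonal projection onto $K_u$ as a rational function of $u$. A complex pole would produce an integrable divergence-free field tangent to straight complex lines, and we show that no such field exists. The projection is therefore constant, which forces $\dim K\le1$. If $K\ne0$, its generator defines a circle action whose orbits are the ellipses of Definition 3.

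### 5.2 Rigidity in Higher Dimensions

**Definition 4.** A parametric family is *fully anisotropic at $\mu\in\mathcal F$* if, for some $y\in\mathbb R^d$, the matrices $\{DT_\mu^\nu(y):\nu\in\mathcal F\}$ span $\mathbb S^d$.

This condition can be checked on finitely many maps at one point. In the plane it holds for every closed family that is not compatible.

**Theorem 2.** *Let $d\ge3$. A closed parametric family that is fully anisotropic at one of its members is contained in an elliptical family.*

The conclusion fails for $d=2$ by Proposition 4. Some hypothesis is also needed for $d\ge3$, as compatible families and products of lower-dimensional closed families show. Invariance under changes of orthonormal coordinates is another sufficient hypothesis for a classification.

**Theorem 3.** *Let $d\ge2$, and let $\mathcal F$ be a closed parametric family such that $O\#\mu\in\mathcal F$ for all $\mu\in\mathcal F$ and $O\in\mathrm O(d)$. Then either $\mathcal F$ is contained in an elliptical family, or every member is a translate of a rotation-invariant measure.*

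**Remark 1.** The proofs of Theorems 1 and 2 use only barycenters of two measures. They therefore hold for every geodesically convex parametric family.

The following case remains open.

**Question 1.** For $d\ge3$, what are the closed families that are neither compatible, fully anisotropic, nor orthogonally invariant?

## 6 Applications

### 6.1 Extensions of the Gaussian Model

**Corollary 1.** *Let $d\ge2$, and let $\eta\in\mathcal P_{an}(\mathbb R^d)$ be rotation invariant. The only closed parametric family containing $\mathcal E(\eta)$ is $\mathcal E(\eta)$ itself.*

In particular, the skew-normal family and the two-component Gaussian mixtures are not closed. Nor can they be completed to closed parametric families by adding finitely many parameters.

### 6.2 Representational Capacity

**Corollary 2.** *Let $\mathbb D$ be the closed unit disc. There is an absolute constant $\varepsilon_0>0$ such that every closed parametric family $\mathcal F$ on $\mathbb R^2$, of any dimension, satisfies*
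$$\sup_{\nu\in\mathcal P(\mathbb D)}\ \inf_{\mu\in\mathcal F}W_2(\mu,\nu)\ge\varepsilon_0 .$$

## 7 Conclusion

In the plane, closure under barycenters comes either from exactness of the LBCM or from a twisted elliptical structure. In higher dimensions, full anisotropy leaves only elliptical families. Besides Question 1, it would be interesting to treat densities that are merely smooth or have restricted support. Our arguments use both analyticity and positivity on all of $\mathbb R^d$.

## Appendix A. Proofs from Section 3

A smooth field $w\in L^2(\mu)$ lies in $H^\perp$ if and only if $\operatorname{div}(\rho w)=0$. It lies in $H$ if and only if $\operatorname{curl}w=0$. For the nontrivial implication, truncate the values of a potential and then apply a spatial cutoff.

If $w$ is analytic, so are $Pw$ and $Qw$, because $Pw=\nabla g$ with $\operatorname{div}(\rho\nabla g)=\operatorname{div}(\rho w)$. Finally, if $u$ is a gradient, symmetry of third derivatives gives
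$$\operatorname{curl}(B_uw)=B_u\,Dw-Dw^TB_u .\tag{4}$$

### A.1 Proof of Proposition 1

**(a)** Let $n=\dim\mathcal F$ and $\mathcal L=\{T_\mu^\nu-\mathrm{Id}:\nu\in\mathcal F\}\subset H$. Then $\mathcal L$ is an $n$-manifold, and $t\mathcal L\subset\mathcal L$ for $t\in[0,1]$ because $\mathcal F$ contains geodesics. Choose $r>0$ so that $\mathcal L\cap\{\|u\|\le r\}$ is compact.

Fix $u\in\mathcal L$. As $t\uparrow1$, the self-map $v\mapsto tv$ of $\mathcal L$ tends to the identity uniformly on a compact coordinate ball about $u$. By Brouwer's theorem it takes the value $u$ for some $t<1$, so $u/t\in\mathcal L$. By compactness, every ray of $\mathcal L$ therefore extends to norm $r$. Thus $\mathcal L$ agrees with the cone $C=\mathbb R_+\mathcal L$ on $\{\|u\|\le r\}$, and bounded sequences in $C$ have subsequences converging in $C$.

We record a consequence:

> (T) Suppose that $\nu_\epsilon\in\mathcal F$, that $W_2(\mu,\nu_\epsilon)=O(\epsilon)$, and that $\int g\,d(\nu_\epsilon-\mu)=\epsilon\langle w,\nabla g\rangle+o(\epsilon)$ for all $g\in C_c^\infty$ as $\epsilon\downarrow0$. Then $Pw\in C$.

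Indeed, $(T_\mu^{\nu_\epsilon}-\mathrm{Id})/\epsilon$ has a limit point in $C$. By Taylor's formula, this limit has the same inner product as $w$ with every $\nabla g$.

For $u_1,u_2\in C$, apply (T) to the midpoint of $(\mathrm{Id}+\epsilon u_1)\#\mu$ and $(\mathrm{Id}+\epsilon u_2)\#\mu$. Taylor's formula gives $w=(u_1+u_2)/2$, so $C$ is convex. By invariance of domain, $C$ contains no simplex of dimension $n+1$, its span $E$ has dimension $n$, and $\mathcal L$ is open in $E$.

For $u\in E$, both maps $\mathrm{Id}\pm\epsilon u$ are monotone for small $\epsilon$, so $B_u$ is bounded. If $u\in\mathcal L$, then $(1+\epsilon)u\in\mathcal L$ for small $\epsilon$, so $I+B_u$ is uniformly positive definite.

**(b)** Let $T=T_\mu^\nu=\mathrm{Id}+u$. Composition with $T$ is an isometry from $L^2(\nu)$ to $L^2(\mu)$. By the chain rule it maps $H(\nu)$ onto
$$H_T=(I+B_u)^{-1}H=\{h-G_uh:h\in H\}.$$
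Let $P_T$ be the orthogonal projection onto $H_T$, and let $E_T=E(\nu)\circ T$.

If $w\in E$, then $(T+\epsilon w)\#\mu\in\mathcal F$ for small $\epsilon$, so (T) at $\nu$ gives $P_TE\subset E_T$. Exchanging $\mu$ and $\nu$ gives $PE_T\subset E$. The second inclusion and equality of dimensions give $E_T=(I-G_u)E$.

For $v,w\in V$, the field $B_vw+B_wv$ is the gradient of $v\cdot w$. Hence
$$QB_vw=-QB_wv,\qquad\text{and both sides vanish if }v\in V_0 .\tag{5}$$
In particular, $G_u$ annihilates $T$ and the constants, which together span $V_0\circ T$. This proves (b).

**(c)** Projection onto a graph gives $PP_T=(I+G_u^*G_u)^{-1}$ on $H$. By the two inclusions above, this operator preserves $E$, and hence so does $G_u^*G_u$. For $u\in E$ and small $t$,
$$G_{tu}^*G_{tu}=t^2PB_u(I+tQB_uQ)^{-2}QB_u=\sum_{k\ge1}k(-t)^{k+1}PB_u(QB_u)^k .$$
Each coefficient therefore preserves $E$. It annihilates $V_0$ by (5). Finally, adding an element of $V_0$ to $u$ adds a multiple of $I$ to $B_u$, which replaces $PB_u(QB_u)^k|_V$ by a linear combination of the operators $PB_u(QB_u)^j|_V$ with $1\le j\le k$. ∎

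### A.2 Proof of Proposition 2

Analyticity follows from the opening remarks of this appendix. For $u\in V$ near $0$ and $w\in V$, set $M(u)w=PB_uG_uw$. This lies in $V$ by Proposition 1(c). Since $(I+B_u)G_uw=QB_uw+M(u)w$ and $G_uw\in H^\perp$,
$$\operatorname{div}\Big(\rho\,(I+B_u)^{-1}\big(QB_uw+M(u)w\big)\Big)=0 .\tag{6}$$

The map $v\mapsto\operatorname{div}(\rho v)$ is injective on $V\subset H$. Choose $\dim V$ points such that it remains injective after evaluation at those points. Evaluating (6) there gives a square linear system for $M(u)w$. Its coefficients are rational in $u$, and it is invertible at $u=0$. By Cramer's rule, $M(u)$ is rational in $u$, with a denominator of some degree $k_0$ that does not vanish at $0$.

Fix $u,w\in V$, and let $\sigma$ be the spectral measure of the bounded self-adjoint operator $QB_uQ$ at the vector $QB_uw$. For small $t$,
$$\langle M(tu)w,w\rangle=t^2\int\frac{d\sigma(c)}{1+tc}.$$
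The Stieltjes transform of $\sigma$ is thus rational with at most $k_0+1$ poles, so $\sigma$ is supported on at most $k_0+1$ points. Consequently $K$ is spanned by the fields $(QB_u)^kw$ with $k\le k_0+1$. These are polynomials of bounded degree in $(u,w)\in V\times V$, so $\dim K<\infty$.

By (4), $\operatorname{curl}(B_uw)=[B_u,B_w]$ for $u,w\in V$. Hence $K=0$ exactly when all these commutators vanish. In that case Proposition 1(b) gives $T_\nu^\eta\circ T_\mu^\nu\in V$. The Jacobian of this map is symmetric and is a product of two positive definite matrices, so it is positive definite. The map is therefore $T_\mu^\eta$. Thus $T_\nu^\eta=T_\mu^\eta\circ(T_\mu^\nu)^{-1}$ for all $\nu,\eta\in\mathcal F$, which implies compatibility. ∎

## Appendix B. Proofs from Section 4

### B.1 Proof of Proposition 3

Write $e^{i\theta}U(r)a=q+ip$ with $q,p\in\mathbb R^2$. Then
$$\partial_rX_a=q-rSp,\qquad\partial_\theta X_a=-rp,\qquad J_a=\det(p,q)+r\det(Sp,p).$$
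Since $S$ is symmetric and $U$ is unitary,
$$\partial_rX_a\cdot\partial_\theta X_{a'}-\partial_\theta X_a\cdot\partial_rX_{a'}=-r\operatorname{Im}(a^*a').\tag{7}$$

The number $\det(p,q)$ does not depend on $\theta$, while $\det(Sp,p)$ vanishes for some $\theta$. For admissible $a$, it follows that $\det(p,q)$ is bounded below by a positive constant. The curves $X_a(r,\cdot)$ are therefore centered ellipses with both axes comparable to $r$. So $X_a$ is a proper local diffeomorphism of degree one, and hence a diffeomorphism onto $\mathbb R^2\setminus\{0\}$.

Let $a,a'$ be admissible with $a^*a'\ge0$, and let $T=X_{a'}\circ X_a^{-1}$, extended continuously by $T(0)=0$. Away from the origin, $DT$ has positive determinant and is symmetric by (7). Thus $T$ is the gradient of a strictly convex or strictly concave function. The quantity
$$\mathbb E[X_a\cdot T(X_a)]=\tfrac12\mathbb E[R^2]\,a^*a'$$
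is strictly positive in the first case and strictly negative in the second. So the first case holds, $a^*a'>0$, and $T$ is optimal. Adding translations gives (2). Moreover, $a_t=(1-t)a+ta'$ is admissible, because
$$J_{a_t}=\det\big((1-t)I+tDT\big)J_a\ge(1-t)^2J_a+t^2J_{a'} .$$

To solve (3), identify the complex line $[a]$ with the normalized traceless part of $aa^*$, a point of the 2-sphere. Orthogonal lines correspond to antipodal points, and $[a_t]$ traces the shorter great-circle arc from $[a]$ to $[a']$. Hence the admissible lines form a spherically convex set with no antipodal pair. This set contains the spherical convex hull $\mathcal C$ of the $[a_i]$, which is compact and lies in an open hemisphere.

For a unit vector $a$ with $[a]\in\mathcal C$, consider
$$A(a)=\int\frac{a_ia_i^*}{|a_i^*a|}\,d\lambda(i).$$
The top eigenline of $A(a)$ corresponds to its normalized traceless part, which lies in $\mathcal C$. By Brouwer's theorem there is such an $a$ with $A(a)a=\tau a$ and $\tau>0$. Then $\tau a$ is an admissible solution of (3).

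Equation (3) says that the optimal maps from $\mu_{a,b}$ to the references average to the identity on $\mathbb R^2$. Their potentials then average to $|x|^2/2$ up to a constant, and Kantorovich duality shows that $\mu_{a,b}$ is the barycenter, as in [1]. ∎

### B.2 Proof of Proposition 4

In the coordinate $\zeta=re^{i\theta}$, each $X_a$ is analytic on $\mathbb R^2$ with Jacobian $J_a$. So $\mu_{a,b}\in\mathcal P_{an}(\mathbb R^2)$ for admissible $a$. Since $rS(r)$ is bounded, admissibility is an open condition. By (2) the family is a five-dimensional manifold, and it is closed by Proposition 3.

The displayed laws correspond to $a=(\alpha,-i\beta e^{i\gamma})$. They are admissible because
$$J_a=\alpha\beta\big[\cos(\gamma+\phi)+r\phi'\sin\theta\cos(\theta+\gamma+\phi)\big]\ge\alpha\beta(\cos1-e^{-1})>0 .$$

Composing the optimal maps around a triple $a,a',a''$ shifts $\theta$ by $-\arg(a^*a'\cdot a'^*a''\cdot a''^*a)$. This is nonzero for generic triples, so the family is not compatible.

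Finally, take $a=(1,-i)$ and $a'=(e^{-i\delta},-ie^{i\delta})$ with small $\delta>0$. On the ellipse of index $r$, the first coordinate of the optimal map is
$$x_1\cos\delta+\frac{x_2-x_1\sin\phi(r)}{\cos\phi(r)}\sin\delta .$$
Its coefficients vary with $r$, so the map is not affine. In an elliptical family all optimal maps are affine [7]. ∎

## Appendix C. Proofs from Section 5

### C.1 Preliminary Lemmas

**Lemma 1.** *Let $u\in V_{\mathbb C}$ and $0\ne\xi\in K_{\mathbb C}$ satisfy $B_u\xi=0$.*

(a) *If $u$ and $\xi$ are real, then $\operatorname{rank}B_u\le d-2$ everywhere.*

(b) *If $d=2$, then $B_u\equiv0$.*

*Proof.* The field $m=\rho\xi$ is analytic and divergence-free, and $(1+|x|)m\in L^1(\mathbb R^d)$ by Cauchy–Schwarz. Analyticity gives $\det B_u\equiv0$. If the conclusion fails, then $B_u$ has rank $d-1$ on a dense open set. By (4), $B_uDm$ is symmetric, so $B_u(Dm\,m)=Dm^TB_um=0$. Hence
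$$(Dm\,m)\wedge m\equiv0 .\tag{8}$$

(a) By (8), the direction $m/|m|$ is constant along integral curves of $m$. The field $m\,(m\cdot x)/|m|$, extended by zero, is locally Lipschitz and integrable, and its divergence is $|m|$ almost everywhere. Integration gives $\int|m|=0$, a contradiction.

(b) Write $m=\nabla^\perp\psi$ with $\psi$ complex valued. We may assume that $\operatorname{Re}\psi$ is nonconstant. Since $\nabla\psi\in L^1$, there are arbitrarily large circles on which $\psi$ has arbitrarily small oscillation. By Sard's theorem, $\operatorname{Re}\psi$ has a regular value that is attained inside one of these circles but not on it.

Maximize $\operatorname{Im}\psi$ over the compact part of that level set inside the circle. At a maximizer $x$, the vector $m(x)$ is a nonzero complex multiple of a real vector $e$. Extend $m$ holomorphically near $x$. By (8), its complex integral curve through $x$ is an open piece of $x+\mathbb Ce$. So $m(x+te)$ is parallel to $e$ for small real $t$, and by analyticity for all real $t$. Thus $\psi$ is constant on a line that meets the circle, a contradiction. ∎

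For the next two lemmas, assume that $\mathcal F$ is fully anisotropic at $\mu$. By analyticity, the set $\Omega$ of points $x$ at which $u\mapsto B_u(x)$ maps $V$ onto $\mathbb S^d$ is open and dense. Put $\mathcal W\triangleq V\oplus K$.

**Lemma 2.** *Suppose that $d=2$, or that $\det B_u(x)$ is nonconstant in $x$ for some $u\in V$. Then $B_uK\subset\mathcal W$ for all $u\in V$.*

*Proof.* **Step 1: poles produce eigenfields.** Let $\Pi_u$ and $P_V$ be the orthogonal projections onto $K_u$ and $V$. We have $QB_uV\subset K_u$ by definition, and $B_uK_u\subset V\oplus K_u$ by Proposition 1(c). It follows that $B_u\Pi_u=\Pi_uB_u\Pi_u+P_VB_uQ$. Subtracting the adjoint gives
$$B_u\Pi_u-\Pi_uB_u=P_VB_uQ-QB_uP_V .\tag{9}$$

The space $K_u\subset K$ is spanned by finitely many polynomial functions of $u$. So for generic $u$ we can write $\Pi_u=N(u)/\delta(u)$. Here $N$ is a polynomial with values in $\operatorname{End}(K)$, and $\delta$ is a real polynomial having no factor in common with all entries of $N$. Since $\|\Pi_u\|\le1$, the numerator $N$ vanishes at every real zero of $\delta$.

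If $\delta$ is constant, then $N$ is a bounded polynomial and hence constant. In that case $K_u=K$ for generic $u$, and the lemma follows by continuity.

Suppose instead that $Y=\{\delta=0\}\subset V_{\mathbb C}$ is a hypersurface. It is invariant under adding multiples of $\mathrm{Id}$, because $K_{u+t\mathrm{Id}}=K_u$. Multiplying (9) by $\delta$ shows that $B_uN(u)=N(u)B_u$ on $Y$. On the dense subset of $Y$ where $N(u)\ne0$, the range of $N(u)$ therefore contains an eigenvector of $B_u$. Passing to limits, for every $u\in Y$ there are $c\in\mathbb C$ and $0\ne\xi\in K_{\mathbb C}$ with $B_u\xi=c\xi$.

If $d=2$, Lemma 1(b) now gives $Y\subset(V_0)_{\mathbb C}$. This is impossible, since $V_0$ has codimension at least two in $V$. From here on let $d\ge3$ and $n=\dim V$.

**Step 2: a linear space of degenerate maps.** Choose $x\in\Omega$ and an index $l$ such that $\Delta_l(u)\triangleq\partial_{x_l}\det B_u(x)$ is a nonzero polynomial in $u$. The polynomial $\Delta(u)\triangleq\det B_u(x)$ is irreducible, because the symmetric determinant is. Both have degree $d$, and at $u=\mathrm{Id}$ we have $\Delta=1$ and $\Delta_l=0$. So they are coprime.

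Let $Z$ be the algebraic set of those $u\in Y$ for which $B_u$ annihilates a nonzero element of $K_{\mathbb C}$. For $u\in Z$ we have $\det B_u\equiv0$, so $Z\subset\{\Delta=\Delta_l=0\}$. Since $Y=Z+\mathbb C\,\mathrm{Id}$, the set $Z$ has an irreducible component $Z_0$ of dimension $n-2$. Symmetric matrices of corank at least two have codimension three. Hence for generic $u\in Z_0$, the kernel of $B_u(x)$ is a line $[e(u)]$.

For $0\ne e\in\mathbb C^d$, define
$$V_e=\{u\in V_{\mathbb C}:B_u(x)e=0\},\qquad\ell_e(u)=e^T\partial_lB_u(x)\,e .$$
Then $\dim V_e=n-d$. By Jacobi's formula, the conditions $\Delta_l=0$ and $\ell_e=0$ are equivalent on the corank-one elements of $V_e$. Since $\Delta$ and $\Delta_l$ are coprime, $\Gamma=\{[e]:\ell_e|_{V_e}=0\}$ is a proper algebraic subset of $\mathbb{CP}^{d-1}$.

Suppose that $[e(u)]\notin\Gamma$ for generic $u\in Z_0$. The Zariski closure of $\bigcup_{[e]\notin\Gamma}(V_e\cap\ker\ell_e)$ is irreducible, has dimension at most $n-2$, and contains $Z_0$. So it equals $Z_0$. It has a rational parametrization with real coefficients, so its real points are Zariski dense. The same is then true of the closure of $Z_0+\mathbb C\,\mathrm{Id}\subset Y$. This closure is a hypersurface, because each line in the direction $\mathrm{Id}$ meets $\{\Delta=0\}$ in finitely many points. Thus $N$ and $\delta$ vanish on a common hypersurface, a contradiction.

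Hence $[e(u)]\in\Gamma$ generically. As $\dim\Gamma\le d-2$, some fiber of $u\mapsto[e(u)]$ has dimension at least $n-d$. Therefore $V_e\subset Z$ for some $e$.

**Step 3: a common kernel.** Take $u_0\in V_e$ with $B_{u_0}(x)$ of corank one. Take $0\ne\xi\in K_{\mathbb C}$ with $B_{u_0}\xi=0$, and set $m=\rho\xi$. Fix a complement $F$ of $e$ in $\mathbb C^d$.

Let $x'$ be a point near $x$ with $m(x')\neq0$. For $w\in V_e$, write the bilinear form $B_w(x')$ on $F\oplus\mathbb Cm(x')$ as
$$\begin{pmatrix}S_w&\beta_w\\ \beta_w^T&\gamma_w\end{pmatrix}.$$
The map $w\mapsto S_w$ is onto the symmetric forms on $F$, and all these block matrices are singular. Differentiating the determinant at $u_0$ gives $\gamma_w=0$. Hence $\beta_w^TS_w^{-1}\beta_w=0$ whenever $S_w$ is invertible.

Choose any linear right inverse of $w\mapsto S_w$, and restrict it to the forms $\operatorname{diag}(t_1,\dots,t_{d-1})$ in any basis of $F$. We obtain linear functions $\beta_j(t)$ with $\sum_j\beta_j(t)^2/t_j=0$. Absence of poles forces $\beta_j=c_jt_j$, and then $c_j=0$. Since the basis and the right inverse were arbitrary, $\beta_w=0$ for all $w\in V_e$. Thus $\{B_w(x'):w\in V_e\}$ consists of all complex symmetric matrices annihilating $m(x')$.

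**Step 4: the contradiction.** After relabeling coordinates, work on a small ball of such points on which $m_1\ne0$, and let $\tilde m=m/m_1$. By (4), $aa^TD\tilde m$ is symmetric whenever $a^T\tilde m=0$. Every such $a\neq0$ is therefore an eigenvector of $D\tilde m^T$, necessarily with a common eigenvalue $\alpha(x)$. Since $\tilde m_1=1$, this means
$$\partial_j\tilde m=\alpha\,(e_j-\delta_{j1}\tilde m),\qquad j=1,\dots,d .$$
Because $d\ge3$, equality of mixed partials gives $\partial_j\alpha=0$ for $j\ge2$, and $\partial_1\alpha=-\alpha^2$. Hence $\tilde m$ is constant or parallel to $x-a$ for a fixed $a\in\mathbb C^d$.

By analyticity, $m=g(x)(sx-a)$ almost everywhere on $\mathbb R^d$, where $s\in\{0,1\}$, $(s,a)\ne0$, and $g$ is a scalar function in $L^1$. Take the Fourier transform of $\operatorname{div}m=0$.

- If $s=0$, then $(a\cdot k)\hat g(k)=0$, so $\hat g=0$.
- If $s=1$, then $xg\in L^1$, and solving the resulting equation along rays gives $\hat g(tk)=\hat g(0)e^{-it\,a\cdot k}$. This must tend to zero as $t\to\pm\infty$, so $\hat g=0$.

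In both cases $m=0$, a contradiction. ∎

**Lemma 3.** *Suppose that $B_vK\subset\mathcal W$ for all $v\in V$. If $u\in V$, $y\in\Omega$ and $\operatorname{rank}B_u(y)\le d-2$, then $\operatorname{rank}B_u\le d-2$ everywhere.*

*Proof.* Take independent vectors $a,b\in\ker B_u(y)$. Let $\xi\in K$ represent the functional $w\mapsto a^T\operatorname{curl}w(y)\,b$ on $K$. Its value at $QB_vw$, for $v,w\in V$, is $a^T[B_v,B_w](y)\,b$. Since $y\in\Omega$, it follows that $\xi\ne0$.

For $w\in\mathcal W$ we have $QB_uw\in K$, so (4) gives
$$\langle B_u\xi,w\rangle=\langle\xi,QB_uw\rangle=a^T(B_uDw-Dw^TB_u)(y)\,b=0 .$$
As $B_u\xi\in\mathcal W$, we conclude that $B_u\xi=0$. Now apply Lemma 1(a). ∎

### C.2 Proof of Theorem 1

Assume that $\mathcal F$ is not compatible. By Proposition 2, for every base measure some commutator $[B_u,B_v](y)$ is nonzero. Then $I,B_u(y),B_v(y)$ span $\mathbb S^2$, so Lemmas 2 and 3 apply at every member.

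**Step 1: $\dim V=5$ and $\dim K=1$.** By Lemma 3, the kernel of $u\mapsto B_u(y)$ consists of the constant fields. Hence $\dim V=5$ and $\dim V/V_0=2$. By (5), the fields $QB_uv$ with $u,v\in V$ span a line $\mathbb R\xi$.

Let $K'$ be the orthogonal complement of $\xi$ in $K$. For $\zeta\in K'$ and $u,v\in V$, we have $\langle B_u\zeta,v\rangle=\langle\zeta,QB_uv\rangle=0$. Thus $B_u$ maps $K'$ into $K$.

Suppose that $k=\dim K\ge2$. The operators $B_u$ form a three-dimensional space. The complex $k\times(k-1)$ matrices that are not injective form an algebraic cone of codimension two. Hence some complex $B_u\not\equiv0$ annihilates a nonzero element of $K'_{\mathbb C}$, contrary to Lemma 1(b). So $K=\mathbb R\xi$.

**Step 2: the operator $\partial_\xi w\triangleq Dw\,\xi$ preserves $\mathcal W$ and is skew-adjoint on it.** We first claim that
$$\mathcal W(\nu)\circ T_\mu^\nu=\mathcal W(\mu)\qquad\text{for all }\mu,\nu\in\mathcal F .$$
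If $T_\mu^\nu\in V_0$, this follows from Proposition 1(b) and scaling. Otherwise $G_u\ne0$ on $V$, and Proposition 1(b) gives $\mathcal W(\mu)=V(\mu)+V(\nu)\circ T_\mu^\nu$. The same identity with $\mu$ and $\nu$ exchanged proves the claim.

Take $u_1,u_2\in E$ whose Jacobians do not commute, and set
$$\nu_j=(\mathrm{Id}+\epsilon u_j)\#\mu,\qquad h_\epsilon=T_{\nu_2}^\mu\circ T_{\nu_1}^{\nu_2}\circ T_\mu^{\nu_1}.$$
The map $h_\epsilon$ preserves $\mu$. By the claim, $w\mapsto w\circ h_\epsilon$ is an orthogonal transformation of $\mathcal W$, and in particular $h_\epsilon\in\mathcal W$. The triangle inequality gives $\|h_\epsilon-\mathrm{Id}\|=O(\epsilon)$. Moreover $h_\epsilon\ne\mathrm{Id}$, since otherwise $(I+\epsilon B_{u_2})(I+\epsilon B_{u_1})^{-1}$ would be symmetric.

Along a subsequence, $(h_\epsilon-\mathrm{Id})/\|h_\epsilon-\mathrm{Id}\|$ converges in $\mathcal W$. The limit lies in $H^\perp$ because $h_\epsilon$ preserves $\mu$, so after rescaling $\xi$ it equals $\xi$. For $w\in\mathcal W$, the fields $(w\circ h_\epsilon-w)/\|h_\epsilon-\mathrm{Id}\|\in\mathcal W$ then converge pointwise to $\partial_\xi w$. Since $\mathcal W$ is finite-dimensional, both assertions follow.

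**Step 3: $\xi$ generates a circle action.** Put $\kappa=(\operatorname{curl}\xi)_{12}/\|\xi\|^2$. For $w,w'\in\mathcal W$,
$$dw^T\wedge dw'=\kappa\,\langle\partial_\xi w,w'\rangle\,dx_1\wedge dx_2 .\tag{10}$$
For $w\in V$, this follows from (4) and $QB_ww'=\langle B_w\xi,w'\rangle\,\xi/\|\xi\|^2$. It extends to $\mathcal W$ because both sides are alternating and $V$ is a hyperplane.

Let $\mathcal W_0\subset\mathcal W$ be the four-dimensional space of mean-zero fields, which $\partial_\xi$ preserves. At a point $y\in\Omega$, the map $w\mapsto Dw(y)$ identifies $\mathcal W_0$ with the space of all $2\times2$ matrices. The left side of (10) is nondegenerate on that space, so $\partial_\xi$ is invertible on $\mathcal W_0$. Let its eigenvalues be $\pm i\alpha_1$ and $\pm i\alpha_2$, with $\alpha_j>0$.

The flow $\Phi_t$ of $\xi$ satisfies $w\circ\Phi_t=e^{t\partial_\xi}w$. Taking $w=\mathrm{Id}$ shows that its trajectories are complete and bounded. By the Poincaré–Bendixson theorem, $\xi$ has a zero. At any zero, all fields in $\partial_\xi\mathcal W_0=\mathcal W_0$ vanish. So the only zero is the mean of $\mu$, which we take to be the origin.

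Let $M=D\xi(0)$. Then $D(\partial_\xi w)(0)=Dw(0)M$. Taking $w=\mathrm{Id}$ gives $(M^2+\alpha_1^2)(M^2+\alpha_2^2)=0$, so we may assume that $M$ has eigenvalues $\pm i\alpha_1$.

If $\alpha_2\ne\alpha_1$, then $Dw(0)=0$ for all $w$ in the invariant plane of frequency $\alpha_2$. By (10), this gives $\kappa(0)=0$. But then $M$ is symmetric, which is impossible. Hence $\alpha_1=\alpha_2$. Rescale $\xi$ so that both equal $1$.

**Step 4: recovering the twist.** The operator $\partial_\xi$ is now an orthogonal complex structure on $\mathcal W_0$. Choose a real-linear isometry $a\mapsto w_a$ from $\mathbb C^2$ onto $\mathcal W_0$ with $\partial_\xi w_a=w_{ia}$. Write $w_a(x)=\operatorname{Re}(A(x)a)$ with $A(x)\in\mathbb C^{2\times2}$, and let $\mathrm{Id}=w_{a_0}$. Then $\partial_\xi A=iA$, $A(0)=0$, and
$$2\,dw_a^T\wedge dw_{a'}=\operatorname{Re}\big(a^T\,dA^T\wedge dA\,a'\big)+\operatorname{Re}\big(a^*\,dA^*\wedge dA\,a'\big).$$

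The right side of (10) is a multiple of $\operatorname{Im}(a^*a')$. Hence $dA^T\wedge dA=0$, and $dA^*\wedge dA$ is a scalar matrix. Contracting with $\xi$ shows that $A^TdA$ is symmetric and that $d(A^*A)$ is scalar. Thus $A^*A=r^2I$ for a flow-invariant function $r$, which satisfies $r(x)\ge|x|/|a_0|$.

Away from the origin, $U=A/r$ is unitary and $U^TdU$ is symmetric. So $dU\,U^{-1}$ is both symmetric and skew-Hermitian. That is, $dU=iSU$ for a one-form $S$ with values in $\mathbb S^2$. Differentiating $x=r\operatorname{Re}(Ua_0)$ along a vector $\tau$ gives
$$\tau=\frac{dr(\tau)}{r}\,x+S(\tau)\,\xi .$$

Suppose that $dr$ vanished at a nonzero point, and hence along its orbit. Transport a transverse vector $\tau$ by the flow. Since $U\circ\Phi_t=e^{it}U$, the matrix $S(\tau)$ is constant along the orbit. The orbit is a nondegenerate ellipse, so at some point $\xi$ is an eigenvector of this matrix. There $\tau$ is parallel to $\xi$, a contradiction.

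Thus $r:\mathbb R^2\setminus\{0\}\to(0,\infty)$ is a proper submersion, and its fibers are single orbits. Restricting $U$ to a smooth section gives a twist. Let $\theta$ be the flow time from this section. In the coordinates $(r,\theta)$ we have $w_a=X_a$. Since the flow preserves $\mu$, the angle $\theta$ is uniform and independent of $r$. Every $T_\mu^\nu$ has the form $b+w_a$, so every $\nu\in\mathcal F$ is the law of $b+X_a(R,\Theta)$.

It remains to check admissibility. By (7), $[B_{u_1},B_{u_2}]_{12}\,J_{a_0}$ is a nonzero constant. The commutator is bounded, so $|J_{a_0}|$ is bounded below. Replacing $\xi$ by $-\xi$ if necessary, $a_0$ is admissible. Finally, $J_a=\det(DT_\mu^\nu)\,J_{a_0}$ is bounded below by Proposition 1(a). ∎

### C.3 Proof of Theorem 2

Let $\mathcal F$ be fully anisotropic at $\mu$. We first show that $\operatorname{tr}B_u$ is constant for every $u\in V$. If $\det B_u$ is constant for every $u$, this follows by considering $u+t\,\mathrm{Id}$.

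Otherwise, Lemmas 2 and 3 show that $\{u\in V:\operatorname{rank}B_u(x)\le d-2\}$ does not depend on $x\in\Omega$. Neither does its Zariski closure, which is the corresponding set in $V_{\mathbb C}$. For $1\le j<d$, the singular locus of the symmetric matrices of rank at most $j$ consists of those of rank at most $j-1$. Taking singular loci repeatedly, and using $d\ge3$, we find that the condition $\operatorname{rank}B_u(x)\le1$ does not depend on $x\in\Omega$.

Fix $y\in\Omega$, and let $u_1\in V$ be such that $B_{u_1}(y)$ is a rank-one orthogonal projection. Complete it to $u_1,\dots,u_d$ with the same property and with $\sum_ju_j=\mathrm{Id}$. At any $x\in\Omega$, we can write $B_{u_j}(x)=a_jb_j^T$ with $\sum_ja_jb_j^T=I$. Then $(a_j)$ and $(b_j)$ are dual bases, so $\operatorname{tr}B_{u_1}(x)=1$. Such fields $u_1$ span $V$, which proves the assertion.

The entries of each $B_u$ are now bounded harmonic functions, hence constants. So $V$ consists of all affine gradient fields.

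Let $u\in E$. For $v\in V$, the field $G_{tu}v$ tends to zero in the finite-dimensional space $K$ as $t\to0$. By Proposition 1(b), $\mathcal F$ is therefore also fully anisotropic at $(\mathrm{Id}+tu)\#\mu$ for small $t$. Applying the preceding argument there shows that $G_{tu}v$ is affine. Hence so is $QB_uv=\lim_{t\to0}G_{tu}v/t$.

Translate so that $\mu$ is centered, and let $\Sigma$ be its covariance. The field $QB_uv$ is orthogonal to all affine gradients, so it equals $Mx$ with $M\Sigma+\Sigma M^T=0$. By (4), $M-M^T=[B_u,B_v]$. These commutators span the skew-symmetric matrices. By dimension, the matrices $M$ span the whole Lie algebra $\Sigma^{1/2}\mathfrak{so}(d)\Sigma^{-1/2}$.

Their flows preserve $\mu$, so $\eta=\Sigma^{-1/2}\#\mu$ is rotation invariant. Every member of $\mathcal F$ is an invertible affine image of $\eta$, and so lies in $\mathcal E(\eta)$ by polar decomposition. ∎

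### C.4 Proof of Theorem 3

The barycenter of an $\mathrm O(d)$-orbit with Haar weights belongs to $\mathcal F$, and it is rotation invariant by uniqueness. Take it as the base measure $\mu$. The potentials of the fields in $V$ then form a finite-dimensional $\mathrm O(d)$-module. This module is a sum of spaces $g(s)\mathcal H_\ell$, where $s=|x|^2/2$, the function $g$ is analytic on $[0,\infty)$, and $\mathcal H_\ell$ denotes the homogeneous harmonic polynomials of degree $\ell$. If every potential is radial plus linear, the second alternative holds.

**The case $d\ge3$.** Take a summand with $\ell\ge1$. Put
$$z=x_1+ix_2,\qquad\Lambda=z\nabla x_3-x_3\nabla z,\qquad u=\nabla(gz^\ell),\qquad v=\nabla(gz^{\ell-1}x_3).$$
The field $\Lambda$ is divergence-free and annihilates both $s$ and $z$. It follows that $B_u\Lambda=g'z^\ell\Lambda$. We also have
$$v=gz^{\ell-2}\Lambda+\frac{x_3}{z}u,\qquad\nabla\frac{x_3}{z}=\frac{\Lambda}{z^2},\qquad\tfrac12u^Tu=z^{2\ell}(sg'^2+\ell gg').$$
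Together with $B_uu=\nabla(\frac12u^Tu)$, these give
$$B_uv=\nabla\Big(\frac{x_3}{2z}\,u^Tu\Big)+\xi,\qquad\xi=-z^{2\ell-2}g'\big(sg'+(\ell-1)g\big)\Lambda .$$

Since $u$ grows at most linearly, $g=O(|x|^{2-\ell})$ and $g'=O(|x|^{-\ell})$ at infinity. So all the fields $(g'z^\ell)^k\xi$ lie in $L^2(\mu)$. They lie in $H^\perp_{\mathbb C}$ because $\rho$ is radial. Hence
$$(QB_u)^{k+1}v=(g'z^\ell)^k\xi\in K_{\mathbb C}\qquad\text{for all }k\ge0 .$$
If $\xi\ne0$, these fields are linearly independent, contrary to Proposition 2. So $g'=0$ or $g=cs^{1-\ell}$. Regularity at $s=0$ makes $g$ constant, and boundedness of $B_u$ then gives $\ell\le2$.

If $\ell=2$ occurs, the family is fully anisotropic and Theorem 2 applies. Otherwise every potential is radial plus linear.

**The case $d=2$ with $K\ne0$.** By Section C.2, $K=\mathbb R\xi$ and the flow of $\xi$ is periodic. The field $\xi$ is $\mathrm{SO}(2)$-invariant and $\operatorname{div}(\rho\xi)=0$, so $\xi=\omega(|x|)x^\perp$. Periodicity makes $\omega$ constant. For $u\in V$, the field $B_ux^\perp\in V\oplus\mathbb Rx^\perp$ has constant curl. By (4), this says that $\operatorname{tr}B_u$ is constant. As in Section C.3, $u$ is affine, so $\mathcal F\subset\mathcal E(\mu)$.

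**The case $d=2$ with $K=0$.** Suppose that a complex potential $f=gz^\ell$ with $\ell\ge1$ is not linear. The Hessians of $\operatorname{Re}f$ and $\operatorname{Im}f$ commute, which is equivalent to $|f_{zz}|=|f_{\bar z\bar z}|$. The lowest nonlinear Taylor term of $f$ is a multiple of $z^{j+\ell}\bar z^j$, so we would need $(j+\ell)(j+\ell-1)=j(j-1)$. This is impossible when $2j+\ell\ge2$. Hence every potential is radial plus linear. ∎

## Appendix D. Proofs from Section 6

### D.1 Proof of Corollary 1

A closed family $\mathcal F\supset\mathcal E(\eta)$ is fully anisotropic at $\eta$, and $V(\eta)$ contains all affine gradient fields. It contains nothing else, by Section C.3 when $d\ge3$ and by Step 1 of Section C.2 when $d=2$. So every $T_\eta^\nu$ is affine, and $\mathcal F=\mathcal E(\eta)$. ∎

### D.2 Proof of Corollary 2

Suppose that every measure in $\mathcal P(\mathbb D)$ is within $\varepsilon$ of $\mathcal F$. We treat the two cases of Theorem 1.

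If $\mathcal F$ is compatible, then $\nu\mapsto T_\mu^\nu$ embeds it isometrically in a Hilbert space. The pairwise distances of any four members therefore satisfy
$$d_{13}^2+d_{24}^2\le d_{12}^2+d_{23}^2+d_{34}^2+d_{41}^2 .$$
For the measures $\frac12(\delta_{v_j}+\delta_{-v_j})$ with $v_j=(\cos\frac{j\pi}4,\sin\frac{j\pi}4)$, the left side is $4$ and the right side is $8-4\sqrt2<4$. So $\varepsilon$ is bounded below by a positive absolute constant.

Otherwise, (2) embeds $\mathcal F$ isometrically in $\mathbb R^2\times(\mathbb C^2/\mathrm U(1))$, a quotient of $\mathbb R^6$ by isometries. For $\delta<1$, a $\delta$-separated subset of diameter at most $3$ in this space has at most $C\delta^{-6}$ points, with $C$ absolute.

On the other hand, the uniform measures on seven points of a fixed diameter of $\mathbb D$ form an isometric copy of a seven-dimensional convex body. They contain a $2\delta$-separated set of at least $c\delta^{-7}$ measures, with $c>0$ absolute. Fix $\delta<\min(1,c/C)$. If $\varepsilon\le\delta/2$, approximating these measures in $\mathcal F$ contradicts the preceding bound. ∎
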